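# Doubling Exponents of Generic Data Manifolds and the Stability of Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the doubling condition on training data that Berlyand, Jabin and Safsten introduced to keep the accuracy of a deep neural network (DNN) high while its loss decreases. Its strength is measured by an exponent $\gamma\le 1$, and their bound for a suitably curved data manifold in $\mathbb R^n$ is $\gamma\ge 1/n$. We ask how many intrinsic dimensions the data need in order to reach $\gamma=1$. For generic real analytic manifolds the answer is $\log_4 n+\frac12\log_4\log n+O(1)$. More generally, an $m$-dimensional manifold generically has $\gamma\ge1/q$ when $n+m\le10^{-3}\binom{m+mq}{m}$, and never does when $n\ge\binom{m+mq}{m}$. We also show that $\gamma$ is the exact exponent of the worst drop in accuracy from a rescaled perfect classifier. The main step determines the codimension of the set of singularities with log canonical threshold below $1/q$, up to a constant factor independent of both $m$ and $q$.

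## 1 Introduction

The aim of this article is to find the constants with which typical data satisfy the doubling condition of [3]. These constants control how far accuracy can fall while training lowers the loss. We begin with the notation needed to state the problem.

The objects to be classified are points $s\in\mathbb R^n$ with distribution $\mu$. We assume that $\mu$ is carried by a *data manifold* of dimension $m$, usually much smaller than $n$. A DNN with piecewise affine activations is affine on each cell of a polyhedral partition. The objects on which it hesitates therefore lie in *truncated slabs*
$$S_\varepsilon=\{s\in\Omega:\ |\ell(s)|\le\varepsilon\},$$
where $\Omega$ is a convex polyhedron, possibly $\mathbb R^n$, and $\ell$ is a nonconstant affine function.

The *no small isolated data clusters* condition of [3], without its small and large mass cutoffs, asks for $\kappa>1$ and $\sigma>0$ such that every truncated slab satisfies
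$$\mu(S_{\kappa\varepsilon})\ge(1+\sigma)\,\mu(S_\varepsilon)\qquad\text{for }0<\varepsilon<\varepsilon_0(\Omega,\ell).\tag{1}$$
The rate in the resulting stability estimate is $\log(1+\sigma)/\log\kappa$. Its supremum $\gamma(\mu)$ equals $1$ for the uniform distribution on a ball. For a manifold with no flat parts in the sense of [3], that paper obtains every growth factor below $\kappa^{1/n}$. This gives $\gamma\ge1/n$, a very small number for images.

Our question is the following: *what is the doubling exponent of a typical $m$-dimensional manifold in $\mathbb R^n$, and when is it as good as that of a ball?* Several observations show where the difficulty lies.

- *Some flatness is unavoidable.* Let $D$ be the least integer with $\binom{m+D}{m}>n$. At each point of the manifold some nonconstant affine function vanishes to order $D$. Hence $\gamma\le m/D$.
- *Curvature conditions give much less than this.* If the derivatives of a parametrization up to order $k$ span $\mathbb R^n$, van der Corput estimates give $\gamma\ge1/k$, see [4, 15]. Spanning requires $k\ge D$, so this approach never yields more than $1/D$.
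- *Flat portions need not be round.* They may be thin and curved, and there is no list of their shapes. A fixed shape imposes linear conditions on $\ell$, but the shape has many parameters of its own, which might compensate for those conditions.
- *The dependence on $m$ is essential.* The value $\gamma=1$ is lost when $n$ is exponential in $m$. Estimates for fixed $m$ and $n\to\infty$, or estimates that lose a factor $C^m$, cannot locate the transition.

We prove that the obstruction in the first observation is the only one, up to an absolute constant in $n$. There are two steps.

i. We reduce (1) to a question about the log canonical thresholds of hyperplane sections. Transversality then leaves us with the codimension of the set of functions with a small threshold.

ii. We show that letting the shape vary costs at most *one intrinsic dimension*. The codimension in $m$ variables is at least the number of linear conditions imposed by a fixed shape in $m-1$ variables. This number is bounded below by a count of lattice points.

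Several lines of earlier work are related. Shmalo [22] made the doubling condition uniform in the slab and treated more activations. The worst singularity in a generic family is a theme of Arnold [1], who used classification when there are few parameters. Varchenko [23] bounded the codimension of a stratum of constant Milnor number in terms of its spectrum, and we share with that work the idea of examining tangent vectors to a stratum. Recently, Fraser [13] derived obstructions in Fourier analysis from quantitative flatness. Denson [10] found the largest codimension of a Salem submanifold, which is at most logarithmic in $m$.

The closest results concern a fixed ideal, that is, a fixed shape. De Fernex, Ein and Mustață [6] bounded its colength in terms of its threshold. The minimal colength of an ideal that is not log canonical, and exponential lower bounds for it, appear in work on birational rigidity [17, 18, 24]. To our knowledge, the comparison in step ii and the resulting transition are new.

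The outcomes for classification are as follows.

- Generic data have the optimal exponent $\gamma=1$ once $m$ slightly exceeds $\log_4n$.
- For all $m$ and $n$, the generic exponent is $\min\{1,m/D\}$ up to a factor $e^{16/m}$, and no manifold exceeds $\min\{1,m/D\}$.
- This exponent passes unchanged through piecewise affine DNNs of any depth and width, and gives a sharp stability rate.

## 2 Main results

### 2.1 Mathematical formulation

#### 2.1.1 Classifiers, accuracy and loss

We partition $\mathbb R^n$ into $K\ge2$ semialgebraic classes and write $i(s)$ for the class of $s$. A classifier is a map $X:\mathbb R^n\to\mathbb R^K$ followed by softmax. As in [3], its margin, accuracy and loss are
$$\delta X=X_{i(s)}-\max_{j\ne i(s)}X_j,\qquad \operatorname{acc}(X)=\mu\{\delta X>0\},\qquad \bar L(X)=\int\log\sum_j e^{X_j-X_{i(s)}}\,d\mu .$$
These definitions give
$$\log 2\,\big(1-\operatorname{acc}(X)\big)\le\bar L(X)\le(K-1)\int e^{-\delta X}\,d\mu.\tag{2}$$
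Our DNNs have continuous piecewise affine activations with finitely many pieces, such as ReLU or the absolute value.

#### 2.1.2 Data manifolds and the doubling exponent

**Definition 2.1.** Let $M$ be a compact connected real analytic manifold of dimension $m\ge1$, without boundary. Let $\omega$ be a probability measure on $M$ with positive analytic density. A *data manifold* is an analytic map $\iota:M\to\mathbb R^n$ together with the measure $\mu=\iota_\#\omega$.

A property holds for a *generic* data manifold of dimension $m$ if, for every such $M$, there is an open dense set $\mathcal U\subset C^\infty(M,\mathbb R^n)$ such that it holds for all analytic $\iota\in\mathcal U$ and all $\omega$.

Embeddings form an open set, so this includes embedded manifolds with normalized Hausdorff measure. Our proof also shows that almost every polynomial perturbation of a given analytic $\iota$, of a suitable fixed degree, lies in $\mathcal U$.

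**Definition 2.2.** The *doubling exponent* $\gamma(\mu)$ is the supremum of $\log(1+\sigma)/\log\kappa$ over the pairs $(\kappa,\sigma)$ for which (1) holds for all truncated slabs. It is $0$ if there is no such pair.

### 2.2 Preliminary remarks and examples

By Lemma 3.3 below, $\gamma(\mu)$ is the supremum of the $c$ such that every untruncated slab has mass $O(\varepsilon^c)$. Examples are therefore easy to compute.

**Example 2.1.** On a closed convex surface of positive curvature in $\mathbb R^3$, height functions have only nondegenerate extrema. Slabs have mass $O(\varepsilon)$, and $\gamma=1$.

An embedded torus always has a point of zero Gaussian curvature. There the height above the tangent plane is $bx_1^2+O(|x|^3)$. This is $O(\varepsilon)$ on a box with sides $\varepsilon^{1/2}$ and $\varepsilon^{1/3}$, so $\gamma\le5/6$. Thus both behaviors occur on open sets for $(m,n)=(2,3)$, and the dimensions alone cannot decide every case.

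Boxes with unequal sides suggest the following count. Write $\mathbb N=\{0,1,\dots\}$ and $|w|=\sum w_i$. For real $q>0$ set
$$\Lambda_m(q)=\min_{w\in(0,\infty)^m}\#\{a\in\mathbb N^m:\ w\cdot a\le q|w|\},\qquad B_m(q)=\binom{m+mq}{m}=\prod_{i=1}^m\Big(1+\frac{mq}{i}\Big).$$
Equal weights give
$$\Lambda_m(q)\le\binom{m+\lfloor mq\rfloor}{m}\le B_m(q).\tag{3}$$

### 2.3 Main results

#### 2.3.1 Conditions on the dimensions that ensure doubling

**Theorem 2.1.** *Let $m,n\ge1$ be integers and $q\ge1$ a real number. Consider data manifolds of dimension $m$ in $\mathbb R^n$.*

(a) *If $n\ge\Lambda_m(q)$, and in particular if $n\ge B_m(q)$, then every data manifold has $\gamma<1/q$.*

(b) *If $n+m\le10^{-3}B_m(q)$, or if $m\ge2$ and $n+m<\Lambda_{m-1}(q)$, then a generic data manifold has $\gamma\ge1/q$.*

For $q=1$, the transition takes place at $n\asymp\binom{2m}{m}\asymp4^m/\sqrt m$. The next theorem expresses the result in terms of the intrinsic dimension and of the exponent.

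**Theorem 2.2.** (a) *For $n\ge2$ there is an integer*
$$m_*(n)=\log_4n+\tfrac12\log_4\log n+O(1)$$
*such that every data manifold in $\mathbb R^n$ of dimension $m<m_*(n)$ has $\gamma<1$, while a generic one of dimension $m\ge m_*(n)+2$ has $\gamma=1$.*

(b) *For any $m,n\ge1$, let $D$ be the least integer with $\binom{m+D}{m}>n$. A generic data manifold satisfies*
$$e^{-16/m}\min\{1,m/D\}\le\gamma\le\min\{1,m/D\},$$
*and the upper bound holds for every data manifold.*

**Remark 2.1.** Let $m\to\infty$ with $n^{1/m}\to b<\infty$. If $b<4$, the generic exponent is eventually equal to $1$. If $b\ge4$, Stirling's formula shows that it tends to $1/q$, where $(1+q)^{1+q}/q^q=b$.

#### 2.3.2 The codimension of flatness

Let $\mathcal O_m=\mathbb C\{x_1,\dots,x_m\}$, with maximal ideal $\mathfrak m$. The *log canonical threshold* of an ideal $(g_1,\dots,g_k)$ is the supremum of the $c\ge0$ for which $(\sum|g_i|^2)^{-c}$ is integrable near $0\in\mathbb C^m$. We denote it by $\operatorname{lct}$ and set $\operatorname{lct}(0)=0$. The *colength* of an ideal $\mathfrak a$ is $\dim_{\mathbb C}\mathcal O_m/\mathfrak a$.

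Let $P_r$ be the space of complex polynomials of degree at most $r$ in $m$ variables, and let
$$Z_r(q)=\{f\in P_r:\ \operatorname{lct}(f)<1/q\}.$$

**Theorem 2.3.** *Let $m\ge1$, $q\ge1$ and $r\ge B_m(q)$. Then*
$$10^{-3}B_m(q)<\operatorname{codim}Z_r(q)\le B_m(q).$$
*If $m\ge2$, then also*
$$\Lambda_{m-1}(q)\le\operatorname{codim}Z_r(q)\le\Lambda_m(q).$$

In particular, the germs in $m$ variables that are not log canonical have codimension of order $4^m/\sqrt m$.

#### 2.3.3 Consequences for stability

**Theorem 2.4.** *Let $\mu$ come from a data manifold with $\gamma=\gamma(\mu)>0$.*

(a) *Let $X$ be a DNN, and let $x_0\in\mathbb R$ satisfy $\mu\{\delta X=x_0\}=0$. If $\kappa>1$ and $1+\sigma<\kappa^\gamma$, then for all small $\varepsilon$,*
$$\mu\{|\delta X-x_0|\le\kappa\varepsilon\}\ge(1+\sigma)\,\mu\{|\delta X-x_0|\le\varepsilon\}.$$

(b) *Let $X$ be a DNN with accuracy $1$, and let $0<c<\gamma$. There is $C$ such that, for all $\lambda\ge1$, every classifier $X'$ with $\bar L(X')\le\bar L(\lambda X)$ has accuracy at least $1-C\lambda^{-c}$.*

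(c) *Let $c>\gamma$. There are two classes separated by a hyperplane, and a ReLU network $X$ with two hidden neurons and accuracy $1$, with the following property. For arbitrarily large $\lambda$, some network $X'$ of the same architecture has $\bar L(X')<\bar L(\lambda X)$ and accuracy at most $1-\lambda^{-c}$.*

**Remark 2.2.** Part (a) is condition B of [3] without the mass cutoffs, and the argument for (b) follows that paper. These two parts show how Theorems 2.1 and 2.2 apply to training, and (c) shows that the resulting rate is sharp.

### 2.4 How to apply the results to a given dataset

Lemma 3.2 below gives $\Lambda_{m-1}(1)\ge\binom{2m-2}{m-1}/(m-1)$. Theorem 2.1 then yields the following values for common image formats.

| Format | $n$ | always $\gamma<1$ | generically $\gamma=1$ |
|---|---|---|---|
| $28\times28$ | 784 | $m\le5$ | $m\ge9$ |
| $32\times32\times3$ | 3072 | $m\le6$ | $m\ge10$ |
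| $224\times224\times3$ | 150528 | $m\le9$ | $m\ge13$ |

For comparison, the intrinsic dimension of ImageNet is estimated in [20] to be between 26 and 43.

These statements concern the continuous analytic model. They give no bound on the scale $\varepsilon_0$ in (1) or on the constant $C$ in Theorem 2.4. A real dataset is finite, and it may be far from generic, for example because some pixels saturate.

## 3 Proof of Theorems 2.1, 2.2, 2.3 and 2.4

### 3.1 Elementary estimates

**Lemma 3.1.** *Let $q\ge1$ and $h\ge0$. Then*
$$B_m((1+h)q)\ge(1+h/2)^mB_m(q).\tag{4}$$
*If $m\ge2$, then*
$$B_m(q-q/m)\ge\tfrac14B_m(q),\qquad B_m(q)\le e(1+q)B_{m-1}(q).\tag{5}$$

*Proof.* Each factor of $B_m(q)$ has the form $1+u$ with $u\ge1$, and $1+(1+h)u\ge(1+h/2)(1+u)$. This gives (4).

Similarly, $1+(1-1/m)u\ge(1-1/m)(1+u)$, and $(1-1/m)^m\ge1/4$. Finally, the last factor of $B_m(q)$ is $1+q$, and each other factor is at most $m/(m-1)$ times the corresponding factor of $B_{m-1}(q)$. ∎

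**Lemma 3.2.** *For $m\ge1$ and $q\ge1/2$ we have $\Lambda_m(q)\ge B_m(q)/156$. Also $\Lambda_m(1)\ge\frac1m\binom{2m}{m}$.*

The proof is a moment computation, which we postpone to the appendix.

We next remove the truncations. By Comte, Lion and Rolin [5], the volumes in a globally subanalytic family are piecewise polynomials in globally subanalytic functions of the parameter and their logarithms. Let $\Omega\subset\mathbb R^n$ and $g:\Omega\to\mathbb R$ be semialgebraic, and put
$$V(\varepsilon)=\mu\{s\in\Omega:|g(s)|\le\varepsilon\}.$$
In finitely many charts of $M$, this is a sum of such volumes, taken under the graph of the density. Puiseux expansion then shows that either $V$ vanishes for small $\varepsilon$, or
$$V(\varepsilon)\sim C\varepsilon^a|\log\varepsilon|^b\quad(\varepsilon\to0),\qquad C>0.\tag{6}$$

**Lemma 3.3.** *For a data manifold, $\gamma(\mu)$ is the supremum $\gamma_0$ of the $c\ge0$ such that $\mu\{|\ell|\le\varepsilon\}=O_\ell(\varepsilon^c)$ for every nonconstant affine $\ell$. Moreover $\gamma(\mu)\le1$.*

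*Proof.* Iterating (1) for an untruncated slab gives the bound $O(\varepsilon^c)$ with $c=\log(1+\sigma)/\log\kappa$. Hence $\gamma\le\gamma_0$.

Conversely, truncation can only lower the mass of a slab. So $V(\varepsilon)=\mu(S_\varepsilon)$ either vanishes for small $\varepsilon$ or satisfies (6) with $a\ge\gamma_0$. In the second case $V(\kappa\varepsilon)/V(\varepsilon)\to\kappa^a$. In both cases (1) holds whenever $1+\sigma<\kappa^{\gamma_0}$.

If $\iota$ is constant, then $\gamma_0=0$. Otherwise some $\ell\circ\iota$ has a regular zero, and the corresponding slab has mass at least a constant times $\varepsilon$. ∎

### 3.2 Lower bound on the codimension

We use the following known properties of the threshold. A *divisor over $\mathbb C^m$* is a prime divisor $E$ on a smooth variety mapping properly and birationally to $\mathbb C^m$. Its *log discrepancy* $A(E)$ is one plus the order of the Jacobian along $E$.

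- **(L1)** For a nonzero proper ideal generated by polynomials, $\operatorname{lct}(\mathfrak a)$ is the minimum of $A(E)/\operatorname{ord}_E\mathfrak a$ over divisors whose image contains $0$. The minimum is attained on any log resolution [16].
- **(L2)** The threshold takes finitely many values on $P_r$, and $Z_r(q)$ is Zariski closed [8, 9].
- **(L3)** For $\mathfrak a\subset\mathfrak m$ and $k\ge1$, one has $\operatorname{lct}(\mathfrak a)\le\operatorname{lct}(\mathfrak a+\mathfrak m^k)\le\operatorname{lct}(\mathfrak a)+m/k$ [8, 9].
- **(L4)** For fixed $m$, the thresholds of polynomials contain no infinite strictly increasing sequence [7].
- **(L5)** (Inversion of adjunction [12].) Let $\mathfrak c\subset\mathfrak m$ have finite colength, and let $\lambda$ be the threshold of its restriction to $\{x_1=0\}$. Then $A(E)\ge\operatorname{ord}_Ex_1+\lambda\operatorname{ord}_E\mathfrak c$ for every divisor whose image contains $0$.
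- **(L6)** For every ideal of finite colength there is a monomial ideal with the same colength and no larger threshold [6]. A monomial ideal has threshold at least $1/q$ if and only if its Newton polyhedron contains $(q,\dots,q)$ [14].

The next lemma is the lattice form of the argument in [6]; compare [17, 24].

**Lemma 3.4.** *If $\mathfrak a\subset\mathcal O_m$ has finite colength and $\operatorname{lct}(\mathfrak a)<1/q$, then its colength is at least $\Lambda_m(q)$.*

*Proof.* By (L6) we may take $\mathfrak a$ monomial, with Newton polyhedron not containing $(q,\dots,q)$. A separating hyperplane gives a nonzero $w\ge0$ with $w\cdot a>q|w|$ on the polyhedron. Every $w_i$ is positive, since the polyhedron meets every axis. None of the monomials $x^a$ with $w\cdot a\le q|w|$ lies in $\mathfrak a$. ∎

The following proposition is the main step. It produces two fixed ideals from a component of $Z_r(q)$.

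**Proposition 3.5.** *Let $m\ge2$ and $q\ge1$. Let $W$ be an irreducible component of $Z_r(q)$ of codimension $l\le r$. There are $\theta\in[0,1)$ and ideals $\mathfrak a\subset\mathcal O_m$ and $\mathfrak b\subset\mathcal O_{m-1}$, both of colength at most $l$, such that*
$$\operatorname{lct}(\mathfrak a)<\frac1{q-\theta},\qquad\operatorname{lct}(\mathfrak b)<\frac{1-\theta}{q-\theta}.$$

*Proof.* **Step 1: a family of divisors.** The set $Z_r(q)$ is a cone, hence so is $W$. Also $\dim W\ge1$, because $l\le r<\dim P_r$. Let $U\subset W$ be smooth, open and dense, and define $F(f,x)=f(x)$ on $U\times\mathbb C^m$.

By (L2) and (L3), there is $k$ with $\operatorname{lct}((f)+\mathfrak m^k)<1/q$ for all $f\in W$. Take a log resolution $Y\to U\times\mathbb C^m$ of $(F)+(x_1,\dots,x_m)^k$. By generic smoothness, we may shrink $U$ so that $Y$ and the strata of its normal crossing divisor are smooth over $U$, and so that each fiber is a log resolution. By (L1), some divisor $E\subset Y$ lying over $U\times\{0\}$ satisfies
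$$N:=\operatorname{ord}_EF>qA,\qquad A:=A(E).\tag{7}$$

Let $\mathfrak t$ be the ideal generated by the derivatives of $F$ along vector fields on $U$. Since $F$ is linear in $f$, the restriction of $\mathfrak t$ to the fiber over $f$ is generated by the tangent space $T_fW\subset P_r$. The Euler vector field is tangent to $W$, so $F\in\mathfrak t$. Set
$$N'=\operatorname{ord}_E\mathfrak t\le N,\qquad\theta=\frac{N-N'}{A}\ge0,\qquad\rho=\operatorname{ord}_E(x_1,\dots,x_m)\ge1.$$

Choose a general point of $E$, lying over $f_0\in U$. Near it take analytic coordinates $(t_1,\dots,t_p,z,y_2,\dots,y_m)$ on $Y$, where the $t_i$ are coordinates on $U$ centered at $f_0$ and $E=\{z=0\}$. As the point is general, the ideals $(F)$, $\mathfrak t$ and $(x_1,\dots,x_m)$ pull back to $(z^N)$, $(z^{N'})$ and $(z^\rho)$. After renumbering the $t_i$ and the $x_i$, we have
$$F\doteq z^N,\qquad\frac{\partial F}{\partial t_1}\doteq z^{N'},\qquad x_1\doteq z^\rho,\qquad\det\frac{\partial x}{\partial(z,y)}\doteq z^{A-1}.\tag{8}$$
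Here $\doteq$ means equality up to a unit, and $\partial F/\partial t_i$ is always taken with $x$ fixed.

**Step 2: the ideal $\mathfrak a$.** Let $\mathfrak a\subset\mathcal O_m$ be generated by $T_{f_0}W$. The ideal $\mathfrak a+\mathfrak m^{r+1}$ has colength at most $l\le r$, so it contains $\mathfrak m^r$. Nakayama's lemma gives $\mathfrak m^r\subset\mathfrak a$. Thus $\mathfrak a$ has colength at most $l$. Applying (L1) to the fiber of $E$ over $f_0$ gives
$$N'\operatorname{lct}(\mathfrak a)\le A.\tag{9}$$

**Step 3: a valuation that lets the divisor move.** Restrict to $t_2=\dots=t_p=0$ and write $t=t_1$. The Jacobian in (8) is not identically zero, so pullback gives inclusions
$$R=\mathbb C\{x\}\ \subset\ S=\mathbb C\{t,x\}\ \subset\ \mathbb C\{t,z,y\}.$$
On the last ring define the valuation
$$v\Big(\sum b_{ij}(y)\,t^iz^j\Big)=\min\{\rho i+j:\ b_{ij}\ne0\}.$$
It is at least $\rho$ on the maximal ideals of $R$ and $S$. The weight of $t$ has been chosen so that
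$$v(t)=v(x_1)=\rho.$$

Extend $v$ to fractions. For a meromorphic differential form, expand it in wedge products of $dt/t$, $dz/z$ and the $dy_i$, and let $v$ be the least valuation of a coefficient. The operators $t\partial_t$, $z\partial_z$ and $\partial_{y_i}$ in these coordinates do not lower $v$. Therefore
$$v(dg)\ge v(g),\qquad v(\alpha\wedge\beta)\ge v(\alpha)+v(\beta),\tag{10}$$
where the first inequality extends to fractions $g$ by the quotient rule.

Write $dx=dx_1\wedge\dots\wedge dx_m$. We use the classical device for comparing a function with its derivatives along a divisor (compare [11]). By (8),
$$dF\wedge dx=\frac{\partial F}{\partial t}\,dt\wedge dx\doteq t\,z^{N'+A}\,\frac{dt}t\wedge\frac{dz}z\wedge dy_2\wedge\dots\wedge dy_m.$$
With (10), this gives $N+v(dx)\le\rho+N'+A$, that is,
$$v(dx)\le\rho+A(1-\theta).\tag{11}$$
On the other hand, (10) gives $v(dx)\ge m\rho>\rho$. Hence $\theta<1$, and by (7),
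$$N'>A(q-\theta)>0.\tag{12}$$
Together with (9), this proves the bound on $\operatorname{lct}(\mathfrak a)$.

**Step 4: the colength of $\mathfrak b$.** For $Q=R$ or $Q=S$, let $Q_j=\{g\in Q:v(g)\ge j\}$. These ideals have finite colength. If $g\in Q$ has $v(g)=\rho$, the sequence
$$0\to Q/Q_{N'-\rho}\xrightarrow{\ \cdot g\ }Q/Q_{N'}\to Q/(Q_{N'}+(g))\to0$$
is exact, because $v$ is a valuation. Consequently
$$\dim Q/(Q_{N'}+(g))=\dim Q_{N'-\rho}/Q_{N'}.\tag{13}$$

Let $\mathfrak b$ be the image of $R_{N'}$ in $R/(x_1)=\mathcal O_{m-1}$. Since $R_j=R\cap S_j$, the quotient $R_{N'-\rho}/R_{N'}$ embeds in $S_{N'-\rho}/S_{N'}$. Apply (13) first with $(Q,g)=(R,x_1)$ and then with $(Q,g)=(S,t)$:
$$\dim\mathcal O_{m-1}/\mathfrak b=\dim R_{N'-\rho}/R_{N'}\le\dim S_{N'-\rho}/S_{N'}=\dim S/(S_{N'}+(t)).$$
The ideal $S_{N'}$ contains the restrictions of all the $\partial F/\partial t_i$, and their values at $t=0$ span $T_{f_0}W$. The last quotient is therefore a quotient of $R/\mathfrak a$. By Step 2, its dimension is at most $l$.

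**Step 5: the threshold of $\mathfrak b$.** Let $\lambda=\operatorname{lct}(\mathfrak b)$. The ideal $R_{N'}$ is proper and has finite colength, so it is generated by polynomials. Take a log resolution $Y'\to\mathbb C^m$ of $x_1R_{N'}$.

The restriction of $v$ to $\mathbb C(x)$ is centered at the origin. By properness it has a center on $Y'$, lying over the origin. Choose a closed point of that center. On the local ring of this point $v$ is nonnegative, and so it vanishes on units. There are algebraic local coordinates $u_1,\dots,u_m$ at the point in which
$$dx\doteq\prod u_i^{A_i}\,\frac{du_1}{u_1}\wedge\dots\wedge\frac{du_m}{u_m},\qquad x_1\doteq\prod u_i^{b_i},\qquad R_{N'}\mathcal O_{Y'}=\Big(\prod u_i^{d_i}\Big).$$
By (L5), $A_i\ge b_i+\lambda d_i$ for each $i$. By (10), $v(du_i/u_i)\ge0$. Also $\sum d_iv(u_i)\ge N'$, since $\prod u_i^{d_i}$ lies in the ideal generated by $R_{N'}$. Hence
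$$v(dx)\ge\sum A_iv(u_i)\ge v(x_1)+\lambda N'=\rho+\lambda N'.$$
On comparing with (11), the terms $\rho$ cancel and $\lambda N'\le A(1-\theta)$. Now (12) gives $\lambda<(1-\theta)/(q-\theta)$. ∎

### 3.3 Proof of Theorem 2.3

Let $l=\operatorname{codim}Z_r(q)$, and let $w$ attain the minimum defining $\Lambda_m(q)$. By (L6), the ideal generated by the $x^a$ with $w\cdot a>q|w|$ has threshold below $1/q$. So does each of its elements. Thus
$$l\le\Lambda_m(q)\le B_m(q)\le r.$$

If $m=1$, then $l=\lfloor q\rfloor+1>B_1(q)/2$. Let $m\ge2$. Apply Proposition 3.5 to a component of codimension $l$, and then apply Lemma 3.4. We obtain
$$l\ge\max\{\Lambda_m(q-\theta),\ \Lambda_{m-1}(q')\},\qquad q'=\frac{q-\theta}{1-\theta}=q+\frac{(q-1)\theta}{1-\theta}\ge q.$$
In particular $l\ge\Lambda_{m-1}(q)$. For the remaining bound there are two cases.

Suppose $\theta\le q/m$. Then $q-\theta\ge q-q/m\ge1/2$, and Lemma 3.2 with (5) gives $l\ge B_m(q)/624$.

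Suppose $\theta>q/m$. Then $q<m$ and
$$q'\ge q+\frac{(q-1)q}{m-q}\ge q\Big(1+\frac{q-1}{m-1}\Big).$$
By (4), Bernoulli's inequality and (5),
$$B_{m-1}(q')\ge\Big(1+\frac{q-1}{2(m-1)}\Big)^{m-1}B_{m-1}(q)\ge\frac{q+1}2B_{m-1}(q)\ge\frac{B_m(q)}{2e}.$$
Lemma 3.2 gives $l\ge B_m(q)/(312e)>10^{-3}B_m(q)$. ∎

### 3.4 Proof of Theorem 2.1

**(a)** Fix an analytic chart centered at a point of $M$, and let $w$ attain the minimum defining $\Lambda_m(q)$. Affine functions form a space of dimension $n+1>\Lambda_m(q)$. So there is a nonzero affine $\ell$ such that the Taylor coefficients of $\ell\circ\iota$ vanish for all $a$ with $w\cdot a\le q|w|$. This includes $a=0$, so $\ell$ is nonconstant.

Let $b$ be the least value of $w\cdot a$ greater than $q|w|$. For small $\tau$, we have $|\ell\circ\iota|\le C\tau^b$ on the box $|x_i|\le\tau^{w_i}$, whose mass is comparable to $\tau^{|w|}$. Lemma 3.3 gives $\gamma\le|w|/b<1/q$.

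**(b)** We first reduce to finitely many Taylor coefficients. By (L4), there is $\eta>0$ such that no polynomial in $m$ variables has threshold in $(1/q-\eta,1/q)$. Fix $r\ge B_m(q)$ with $m/(r+1)<\eta$.

Let $f\in\mathfrak m$, with Taylor polynomials $f_k$. By (L3), the numbers $\operatorname{lct}(f_k)$ for $k\ge r$ differ from $\operatorname{lct}(f_r)$ by less than $\eta$, and they converge to $\operatorname{lct}(f)$. They are therefore all at least $1/q$, or all at most $1/q-\eta$. Hence
$$\operatorname{lct}(f)<1/q\iff f_r\in Z_r(q).\tag{14}$$

Let $l=\operatorname{codim}Z_r(q)$. By Theorem 2.3, either hypothesis of (b) gives $l>n+m$. Let $\Sigma_0$ be the set of $n$-tuples $(g_1,\dots,g_n)$ of real polynomials of degree at most $r$ for which
$$\sum_i u_i\big(g_i-g_i(0)\big)\in Z_r(q)\quad\text{for some unit vector }u\in\mathbb R^n.$$
This set is closed and semialgebraic. For fixed $u$, the displayed sum is a linear surjection onto the real polynomials vanishing at $0$. In that space the real points of $Z_r(q)$ have codimension at least $l-1$. Letting $u$ vary, we find
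$$\operatorname{codim}\Sigma_0\ge(l-1)-(n-1)>m.$$

By (14), the condition defining $\Sigma_0$ is invariant under analytic changes of coordinates. It therefore defines a closed subset $\Sigma$ of the jet bundle $J^r(M,\mathbb R^n)$, which is a countable union of submanifolds of codimension greater than $m$. Let $\mathcal U$ be the set of smooth maps whose $r$-jets avoid $\Sigma$. It is open because $M$ is compact.

Density follows from the usual transversality argument. Embed $M$ analytically in some $\mathbb R^k$ [19], and let $G$ range over polynomial maps $\mathbb R^k\to\mathbb R^n$ of degree at most $r$. For any smooth $\iota$, the map $(p,G)\mapsto j^r_p(\iota+G|_M)$ is a submersion. The preimage of $\Sigma$ has codimension greater than $\dim M$, so its projection to the space of $G$ has measure zero. Thus $\iota+G|_M\in\mathcal U$ for almost every $G$.

Finally, let $\iota\in\mathcal U$ be analytic, and let $\ell$ be a nonconstant affine function. By (14), the complexification of $\ell\circ\iota$ has threshold at least $1/q$ at each zero in $M$. The real integrability exponent of an analytic germ is at least its complex threshold, as one sees by restricting a resolution defined over $\mathbb R$ to its real points (see [21]). By compactness,
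$$\int|\ell|^{-c}\,d\mu<\infty\qquad\text{for all }0<c<1/q.$$
Chebyshev's inequality and Lemma 3.3 give $\gamma\ge1/q$. ∎

### 3.5 Proof of Theorem 2.2

**(a)** If $w'\cdot a'\le|w'|$, then both $(a',0)$ and $(a',1)$ satisfy $w\cdot a\le|w|$ for $w=(w',w_{m+1})$. Hence
$$\Lambda_{m+1}(1)\ge2\Lambda_m(1),\qquad\Lambda_1(1)=2.$$
Let $m_*$ be the least $m$ with $\Lambda_m(1)>n$. Since $n\ge2$, we have $m_*\ge2$. By (3) and Lemma 3.2, $\Lambda_m(1)$ is comparable to $4^m/\sqrt m$ with absolute constants. This gives the formula for $m_*$.

If $m<m_*$, Theorem 2.1(a) gives $\gamma<1$. If $m\ge m_*+2$, then $\Lambda_{m-2}(1)>n$ and $\Lambda_{m-2}(1)\ge2^{m-2}\ge m$. So $\Lambda_{m-1}(1)>n+m$. Theorem 2.1(b) and Lemma 3.3 give $\gamma=1$ generically.

**(b)** We always have $\gamma\le1$. If $D>m$ and $1\le q<D/m$, then (3) gives $\Lambda_m(q)\le\binom{m+D-1}{m}\le n$, and so $\gamma<1/q$. Letting $q\to D/m$ proves the upper bound.

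For the lower bound, take $q=\max\{1,D/m\}$. Then $B_m(q)>n$ and $B_m(q)\ge2^m>m$. By (4) and the inequality $1+h/2\ge\sqrt{1+h}$,
$$B_m(e^{16/m}q)\ge e^8B_m(q)>1000\,(n+m).$$
Theorem 2.1(b) gives $\gamma\ge e^{-16/m}/q$ generically. ∎

### 3.6 Proof of Theorem 2.4

**(a)** Partition $\mathbb R^n$ into finitely many semialgebraic cells on each of which $\delta X$ is given by an affine function. Set $V(\varepsilon)=\mu\{|\delta X-x_0|\le\varepsilon\}$.

A cell whose affine function is constant contributes nothing to $V$ for small $\varepsilon$, because $x_0$ is not an atom. Every other cell contributes $O(\varepsilon^c)$ for all $c<\gamma$, by Lemma 3.3. So $V$ vanishes near $0$ or satisfies (6) with $a\ge\gamma$. Either alternative gives the claim.

**(b)** Take $x_0=0$ above. Then $V(\varepsilon)\le C\varepsilon^c$ for all $\varepsilon>0$. Since $\delta X>0$ almost everywhere, (2) gives
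$$\log2\,(1-\operatorname{acc}(X'))\le\bar L(\lambda X)\le(K-1)\int_0^\infty e^{-u}\,V(u/\lambda)\,du\le C'\lambda^{-c}.$$

**(c)** By Lemma 3.3, there is a nonconstant affine $\ell$ for which $V(\varepsilon)=\mu\{|\ell|\le\varepsilon\}$ is not $O(\varepsilon^c)$. Since $\gamma>0$, hyperplanes have measure zero. So $V$ is continuous and $V(0)=0$.

Take the classes $\{\ell>0\}$ and $\{\ell\le0\}$, and the networks
$$X_{\beta,\tau}=\big(\beta(\ell-\tau)_+,\ \beta(-\ell-\tau)_+\big),\qquad\beta>0,\ \tau\ge0.$$
Their margins are $\beta(|\ell|-\tau)_+$. The network $X=X_{1,0}$ has accuracy $1$. For arbitrarily large $\lambda$, the loss $L=\bar L(\lambda X)$ satisfies
$$\lambda^{-c}\le\log(1+e^{-1})\,V(1/\lambda)\le L\le\log2.$$
Choose $\tau$ with $V(\tau)=L$. Then $X_{\beta,\tau}$ has accuracy $1-L$. As $\beta\to\infty$, its loss tends to $L\log2<L$. ∎

## 4 Appendix

### 4.1 Proof of Lemma 3.2

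Fix $w\in(0,\infty)^m$ and let $d=\lfloor mq\rfloor$.

The second assertion follows from cyclic averaging, a known argument for this count (compare [17, 24]). Let $a\in\mathbb N^m$ with $|a|\le m$. The average of $w\cdot a$ over the $m$ cyclic shifts of $a$ is at most $|w|$. So each orbit, which has at most $m$ points, contains a point with $w\cdot a\le|w|$.

For the first assertion we use the fourth moment method [2]. Choose $(a_0,\dots,a_m)\in\mathbb N^{m+1}$ uniformly among the $\binom{m+d}{m}$ tuples with sum $d$. Set $u_0=0$ and $u_i=w_i-|w|/m$ for $i\ge1$, so that $\sum u_i=0$. Let $Y=\sum u_ia_i$. If $Y\le0$, then
$$\sum_{i\ge1}w_ia_i\le\frac{|w|}m\,d\le q|w|.$$
Since $d+1>m/2$, we also have
$$B_m(q)\le\binom{m+d+1}{m}\le3\binom{m+d}{m}.$$
It therefore suffices to show that $\mathbb P(Y\le0)\ge1/52$. This is clear if $u=0$ or $d=0$. Otherwise rescale $u$ so that $\sum u_i^2=1$.

For $j=j_0+\dots+j_m$, taking the coefficient of $z^d$ in $z^j(1-z)^{-(j+m+1)}$ gives
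$$\mathbb E\prod_i\binom{a_i}{j_i}=b_j:=\prod_{i=0}^{j-1}\frac{(d-i)_+}{m+1+i}.$$
The factors are nonincreasing, so $b_{i+j}\le b_ib_j$. For independent geometric variables on $\mathbb N$ with mean $\zeta$, the same expectation equals $\zeta^j$. Thus the expectation of any polynomial in the $a_i$ is found by computing it in the independent case and replacing $\zeta^j$ by $b_j$.

The geometric law has variance $\zeta+\zeta^2$ and fourth cumulant $(\zeta+\zeta^2)+6(\zeta+\zeta^2)^2$. With $p=\sum u_i^4\le1$, we obtain
$$\mathbb EY=0,\qquad\mathbb EY^2=b_1+b_2=:\nu,$$
$$\mathbb EY^4=(3+6p)(b_2+2b_3+b_4)+p\nu\le9\nu^2+\nu.$$
Because $m\le2d+1$ and $d\ge1$, we have $\nu\ge d/(m+1)\ge1/4$. Hence $\mathbb EY^4\le13\nu^2$.

Hölder's inequality gives $(\mathbb E|Y|)^2\ge\nu^3/\mathbb EY^4\ge\nu/13$. Since $\mathbb EY=0$, the negative part of $Y$ has mean $\mathbb E|Y|/2$. By the Cauchy–Schwarz inequality,
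$$\mathbb P(Y<0)\ge\frac{(\mathbb E|Y|)^2}{4\nu}\ge\frac1{52}.$$
This completes the proof. ∎
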